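\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bn}{\{-1,1\}^n}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Detecting Low-Degree Truncation at Small Volume}
\author{Claude}
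\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We are given samples that are uniform either on $\bn$ or on the satisfying
assignments of an unknown degree-$d$ polynomial threshold function, and we must
decide which. De, Li, Nadimpalli and Servedio showed that $\Theta(n^{d/2})$
samples are needed and suffice when about half of the cube survives. We ask how
much can be saved under the promise that at most $s$ points survive. For every
constant $d\ge2$ and every $1\le s\le 2^{n-1}$, we prove a lower bound of
\[
\Omega\Big(\min\Big\{\sqrt s,\ n^{\lfloor d/2\rfloor}+\frac{n^{d/2}}{\kappa}\Big\}\Big)
\quad\text{samples, where }\kappa=\ln(2^n/s).
\]
Together with new algorithms, this shows that the answer depends on the parity of $d$.
\begin{itemize}
\item For even $d$ the bound is tight up to a constant factor for every $s$. In
particular, $\Theta(n^{d/2})$ samples are still required when only $n^d$ points survive.
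\item For odd $d$, small volume does help. The bound is tight up to a constant
factor when $\kappa\le n^{1/11}$, and for $d=3$ it is tight up to logarithmic
factors for every $s$.
\end{itemize}
For odd $d\ge5$ a polynomial gap remains at smaller volumes.
\end{abstract}

\section{Introduction}

A data set has been \emph{truncated} if every observation outside some unknown
set was discarded before we saw it. Truncation that discards very little is
hard to notice, and one expects truncation that discards nearly everything to be
easy to notice. For an arbitrary truncation set this expectation is wrong, since
a large random subset of the domain looks like the whole domain. This paper asks
whether it is right for sets that are cut out by a single low-degree inequality.

\medskip\noindent\textbf{Prior Work: Truncation Sets of Moderate Volume.}
De, Li, Nadimpalli and Servedio \cite{DLNS24} introduced the problem of
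detecting truncation by a degree-$d$ polynomial threshold function (PTF). For
hypercontractive product distributions they gave an efficient test with
$O(n^{d/2})$ samples, provided that the volume of the surviving set is bounded
away from $1$ and is at least $2^{-n^{1/(4d+2)}}$. On the Boolean cube they
proved two lower bounds. The first is $\Omega(n^{d/2})$, for sets of volume
about $1/2$. The second is $\Omega(n^{d/4})$, for sets of about $n^{d/2}$
points, and rests on an interpolation lemma for even degrees of Aspnes et
al.\ \cite{ABFR94}. These results leave open the possibility that severe
truncation is almost quadratically easier to detect than moderate truncation.

\medskip\noindent\textbf{This Work: The Dependence on Volume.}
We prove a lower bound on the cube that covers every volume up to $1/2$. For
even degrees it rules out any saving until the surviving set is so small that
samples begin to repeat. For odd degrees it leaves room for a saving of at most
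$\sqrt n$ beyond the one that comes from repeats, and we show that a polynomial
saving does occur.

\subsection{Our Results}

Throughout, $d\ge2$ is a constant, $t=\lfloor d/2\rfloor$, and $\U$ is the uniform
distribution on $\bn$. A \emph{degree-$d$ set} is a set
$S=\{x\in\bn:P(x)\le0\}$ with $\deg P\le d$, that is, the set of satisfying
assignments of a degree-$d$ PTF. For $1\le s\le2^{n-1}$, let $m_d(n,s)$ be the
least number of samples for which some algorithm, with probability at least $9/10$,
\begin{itemize}
\item[(i)] accepts when the samples come from $\U$, and
\item[(ii)] rejects when they come from $\U|_S$, for each degree-$d$ set $S$ with $1\le|S|\le s$.
\end{itemize}
We write $\kappa=\ln(2^n/s)$, so the promise is that $\vol(S)=|S|/2^n$ is at most
$e^{-\kappa}$. The birthday paradox gives a first upper bound.

\begin{observation}\label{obs:birthday}
If $s\le n^{d}$, then $O(\sqrt s)$ samples suffice: reject exactly when two samples coincide.
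\end{observation}

\noindent\textbf{A Lower Bound for Every Volume.} Our main result is the following.

\begin{theorem}\label{thm:lb}
For every constant $d\ge2$ and every $1\le s\le2^{n-1}$,
\[
m_d(n,s)=\Omega\Big(\min\Big\{\sqrt s,\ n^{\lfloor d/2\rfloor}+\frac{n^{d/2}}{\kappa}\Big\}\Big).
\]
\end{theorem}

For example, there is a distribution over quadratic threshold functions with at most $n^2$
satisfying assignments whose samples cannot be told from uniform strings until
$\Omega(n)$ of them have been seen. More generally, for even $d$ the full
$\Omega(n^{d/2})$ bound of \cite{DLNS24} already holds at $s=n^d$. By
Observation~\ref{obs:birthday}, it fails for $s=o(n^d)$.

\medskip\noindent\textbf{Matching Algorithms.}
On the cube, the $O(n^{d/2})$ upper bound needs no lower limit on the volume.
This settles the even case.

\begin{theorem}\label{thm:even}
For every constant $d\ge2$ and every $1\le s\le2^{n-1}$, there is a
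polynomial-time test with $O(\min\{\sqrt s,n^{d/2}\})$ samples. Hence
$m_d(n,s)=\Theta(\min\{\sqrt s,n^{d/2}\})$ for even $d$.
\end{theorem}

Odd degrees behave differently.

\begin{theorem}\label{thm:odd}
Let $d\ge3$ be an odd constant and let $1\le s\le2^{n-1}$.
\begin{itemize}
\item[(a)] We have $m_d(n,s)=O\big(n^{d/2}/\min\{\kappa,n^{1/11}\}\big)$. Hence
$m_d(n,s)=\Theta(n^{d/2}/\kappa)$ whenever $\kappa\le n^{1/11}$.
\item[(b)] For $d=3$ there is a polynomial-time test with
$O\big((n+n^{3/2}/\kappa)\log^{13}n\big)$ samples. Hence $m_3(n,s)$ equals
$\min\{\sqrt s,\,n+n^{3/2}/\kappa\}$ up to a factor polylogarithmic in $n$, for every $s$.
\end{itemize}
\end{theorem}

The range $\kappa\le n^{1/11}$ includes every volume below $1/2$ that is covered by
the algorithm of \cite{DLNS24}. The test in part (a) uses exhaustive search, and
we make no claim about its running time.

\subsection{Techniques}

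\subsubsection{Overview of Theorem~\ref{thm:lb}}

The main construction is $S=\{x:q(x)^2\le\delta^2\}$, where $q$ is a random
degree-$t$ polynomial of unit norm and $\delta$ is exponentially small. For $t=1$
this is the solution set of a random number partitioning instance close to its
satisfiability threshold.

The argument of \cite{DLNS24} labels uniform points by a random PTF and keeps the
positive ones. Here it would need exponentially many points to keep even one.
We instead bound the likelihood ratio of a fixed sample $X$ of size $m$. By
Jensen's inequality it is at least
\[
\Pr[X\subseteq S]\,\big/\,\E[\vol(S)\mid X\subseteq S]^m .
\]
The numerator is governed by the Gram determinant of the feature vectors of $X$.
A martingale argument determines it to within a constant factor close to $1$,
even when $m$ is a constant fraction of the number of features. The expected
volume must be computed to relative accuracy about $1/m$. Since $S$ has only
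about $m^2$ points, this requires showing that no point of the cube, apart from
the samples and their negatives, has a feature vector very near the span of those of $X$.

The term $n^{d/2}/\kappa$ comes from the same method applied to the upper tail
of a random degree-$d$ polynomial.

\subsubsection{Overview of Theorems~\ref{thm:even} and~\ref{thm:odd}}

The statistic of \cite{DLNS24} estimates the squared length of the vector of
low-degree moments, and their volume assumption is used to bound its variance.
We add a second statistic that detects a large variance. If neither statistic
is large, then after deleting a part of the distribution that is unlikely to be
sampled, the low-degree moments are small.

If $\{P\le0\}$ has volume $e^{-k}$, then $P$ is nonnegative with overwhelming
probability. We show that the top-degree parts of such polynomials, scaled to
have $\E P=1$, can be described to accuracy $O(k^{-1/2})$ with
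$n^{t}\,\mathrm{poly}(k,\log n)$ bits. A search over all descriptions costs about that many
samples, and controlling the approximation error costs about $n^{d/2}/k$.
Parity enters because $t<d/2$ exactly when $d$ is odd.

\subsection{Related Work}

The closest work is \cite{DLNS24}. We use its bipartite kernel statistic, whose
form it credits to \cite{DKP23}, and our second construction is a biased variant
of its Gaussian random PTF. Random slabs were used as hard instances by De,
Nadimpalli and Servedio \cite{DNS23}, who proved an $\Omega(n/\eps)$ bound for
Gaussian slabs of volume $1-\eps$. Chen et al.\ \cite[Appendix~A]{CFHPS26} also
prove an $\Omega(n)$ bound for Gaussian slabs. Those slabs are linear and lie in a
continuous, rotation-invariant space. Ours lie in a polynomial feature space and
contain only polynomially many points of the cube.

Lemma~\ref{lem:span} is a quantitative relative of theorems of Odlyzko
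\cite{Odl88} and of Baldi and Vershynin \cite{BV19} on spans of random sign vectors
and tensors. The passage from tail probabilities to moments in
Lemma~\ref{lem:trim} is in the style of Hoffmann-J{\o}rgensen inequalities for
U-statistics \cite{GLZ00}. Lemma~\ref{lem:krivine} uses Krivine's rounding
\cite{Kri79}. The metric entropy of \emph{bounded} low-degree polynomials was studied in
\cite{EIS22}; our polynomials are bounded on one side only, and only with high probability.

Truncation detection has also been studied for juntas \cite{HN23} and for
non-product background distributions \cite{LMZ25}. V\'ari-Kakas and Wiedmer
\cite{VW26} adapt the random polynomials of \cite{DLNS24} to a lower bound for
parameter estimation at constant volume. Samples from small halfspaces appear in
relative-error testing \cite{CDHNSY26}, where the question is whether the set is a halfspace.

We leave one question open. For odd $d\ge5$ our bounds match when
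$s\le n^{d-1}$ and when $\kappa\le n^{1/11}$. Is Theorem~\ref{thm:lb} also tight
between these two ranges, up to logarithmic factors?

\section{Preliminaries}

The constants $c,C$ and all implied constants depend only on $d$, and $n$ is
sufficiently large. We write $|v|$ for the Euclidean length of a vector,
$\|\cdot\|_F$ for the Frobenius norm, and $x^A=\prod_{a\in A}x_a$. Functions on the
cube are identified with multilinear polynomials. Their norms $\|g\|_q$, and all
unmarked expectations, are taken under $\U$. The positive and negative parts of $g$
are $g_+,g_-\ge0$, and its homogeneous part of degree $d$ is $g^{=d}$.

\subsection{Hypercontractivity}

\begin{fact}[{\cite[Chapters 9 and 10]{OD14}}]\label{fact:hyp}
Let $g$ have constant degree at most $j$.
\begin{itemize}
\item[(H1)] $\|g\|_q\le(q-1)^{j/2}\|g\|_2$ for $q\ge2$, and $\|g\|_2\le e^j\|g\|_1$.
\item[(H2)] $\Pr[|g|>u\|g\|_2]\le C_j\exp(-c_ju^{2/j})$ for $u>0$.
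\item[(H3)] $\Pr[|g|\ge\|g\|_2/2]\ge\frac9{16}\cdot9^{-j}$.
\end{itemize}
Moreover, for arbitrary functions $g,h$ on the cube and $\beta\in[0,1]$,
\begin{itemize}
\item[(H4)] $\E[g(x)h(\beta x)]\le\|g\|_{1+\beta}\|h\|_{1+\beta}$.
\end{itemize}
\end{fact}

Here $h(\beta x)$ is the average of $h$ over a $\beta$-correlated copy of $x$.

\subsection{Nearly Nonnegative Polynomials}

Define
\[
\cP_k=\{P:\ \deg P\le d,\ \ \E P=1,\ \ \Pr[P\le0]\le e^{-k}\}.
\]
Let $k_0$ be a large integer constant and let $k\ge k_0$. If $\deg P\le d$ and
$\Pr[P\le0]\le e^{-k}$, then (H1) and Cauchy--Schwarz give
\[
\E P=\|P\|_1-2\E P_-\ge(e^{-d}-2e^{-k/2})\|P\|_2\ge e^{-d}\|P\|_2/2>0 .
\]
So every degree-$d$ set of volume at most $e^{-k}$ equals $\{P\le0\}$ for some
$P\in\cP_k$. Also, every $P\in\cP_k$ satisfies
\begin{equation}\label{eq:norms}
\|P\|_2=O(1)\qquad\text{and}\qquad\|P_-\|_2\le\|P\|_4\,e^{-k/4}=O(e^{-k/4}).
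\end{equation}

\section{An $O(n^{d/2})$-Sample Algorithm for Arbitrarily Small Sets}

\subsection{Useful Preliminaries}

Let $\A$ be a family of $N$ nonempty subsets of $[n]$, and let
$K(x,y)=\sum_{A\in\A}x^Ay^A$. Given $m$, put $\theta=1000Nm^2$ and draw samples
$x_1,\dots,x_m,y_1,\dots,y_m$. We say that there is an \emph{alarm} if
\[
\sum_{i,j}K(x_i,y_j)^2>\theta\qquad\text{or}\qquad\Big(\sum_{i,j}K(x_i,y_j)\Big)^2>\theta .
\]
Under $\U$ both quantities have mean $Nm^2$, so an alarm has probability at most
$0.002$. Call a distribution $\nu$ \emph{quiet} for $\A$ if its alarm probability is
at most $0.01$. The \emph{moment test} for $\A$ repeats the experiment
$O(\log(1/\eta))$ times and rejects if the frequency of alarms exceeds $0.006$.
With error probability at most $\eta$, it accepts $\U$ and rejects every distribution
that is not quiet.

We use Chebyshev's inequality in the following form:
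\begin{equation}\label{eq:cheb}
\Pr[Z\le b]\ge1/2\quad\Longrightarrow\quad\E Z\le b+\sqrt{2\Var Z}.
\end{equation}

\begin{lemma}\label{lem:trim}
Let $\nu$ be quiet for $\A$, and suppose $\Pr_{x,y\sim\nu}[|K(x,y)|>B]\le1/N$. Then
there is a set $\Omega\subseteq\bn$ with $\nu(\Omega)^m\ge0.98$ and
\[
\E_{x,y\sim\nu}\big[K(x,y)^2\,\one\{x,y\in\Omega\}\big]=O(N+B^2/m^2).
\]
\end{lemma}

\begin{proof}
Let $h=\min\{K^2,2\theta\}$ and $\Omega=\{x:\E_{y\sim\nu}h(x,y)\le20\theta/m\}$.
Given $x_i\notin\Omega$, the sum $\sum_jh(x_i,y_j)$ has mean $a>20\theta$ and variance at most
$2\theta a$. It therefore exceeds $\theta$, causing an alarm, with probability at
least $1/2$. Thus $1-\nu(\Omega)^m\le0.02$.

Now draw all samples from $\nu|_\Omega$. An alarm has probability at most
$0.01/0.98^2$, and $\E_yh(x,y)\le40\theta/m$ for all $x\in\Omega$. The sum
$Z=\sum_{i,j}h(x_i,y_j)$ has mean $m^2\E h$, and
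\[
\Var Z\le2m^3\E_x\big(\E_yh\big)^2+m^2\E h^2\le82\,\theta\E Z .
\]
By \eqref{eq:cheb}, $\E Z=O(\theta)$, so $\E h=O(N)$ under $\nu|_\Omega$. Where
$|K|\le B$ we have $K^2\le(1+B^2/\theta)h$. The pairs with $|K|>B$ contribute at
most $N^2/N$.
\end{proof}

For a function $g$, let $\bar g$ denote its average over $m$ independent samples.

\begin{lemma}\label{lem:mean}
Let $\nu'$ have alarm probability at most $1/2$ for $\A$. Put
$\sigma^2=\E_{x,y\sim\nu'}K(x,y)^2$ and $\mu=(\E_{\nu'}x^A)_{A\in\A}$. Then
$|\mu|^2=O((\sqrt N+\sigma)/m)$. Moreover, every linear combination $g$ of the monomials
$x^A$, $A\in\A$, satisfies
\[
\E_{\nu'}\bar g^{\,2}=O\big((\sqrt N+\sigma)/m\big)\,\|g\|_2^2 .
\]
\end{lemma}

\begin{proof}
The matrix $M=(\E_{\nu'}x^Ax^{A'})_{A,A'\in\A}$ has $\|M\|_F=\sigma$. The sum
$\sum_{i,j}K(x_i,y_j)$ has mean $m^2|\mu|^2$ and variance at most
$2m^3\mu^\top M\mu+m^2\sigma^2$. By \eqref{eq:cheb},
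\[
m^2|\mu|^2\le\sqrt\theta+2m^{3/2}\sqrt\sigma\,|\mu|+\sqrt2\,m\sigma ,
\]
which gives the first claim. If $g$ has coefficient vector $w$, then
$\E\bar g^{\,2}\le\ip w\mu^2+w^\top Mw/m\le(|\mu|^2+\sigma/m)|w|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:even}}

By Observation~\ref{obs:birthday}, it is enough to give a test with $O(n^{d/2})$ samples.
The main theorem of \cite{DLNS24} gives a polynomial-time test with this many
samples for degree-$d$ sets of volume in $[e^{-k_0},1/2]$. We run that test,
amplified to error $0.01$. We also run the moment test, with $\eta=0.01$, for the family of all
nonempty sets of size at most $d$, with $m=\lceil\Lambda\sqrt N\rceil$ for a large
constant $\Lambda$. We reject if either test does.

It remains to check that $\nu=\U|_S$ is not quiet when $S=\{P\le0\}$ with
$P\in\cP_{k_0}$. Suppose it is. Lemma~\ref{lem:trim} with $B=N$ gives a distribution
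$\nu'=\nu|_\Omega$ with $\sigma=O(\sqrt N)$. For $g=P-1$, Lemma~\ref{lem:mean} and
\eqref{eq:norms} give $\E_{\nu'}\bar g^{\,2}=O(1/\Lambda)$. But $g\le-1$ on $S$, which is a
contradiction for large $\Lambda$. The matching bound for even $d$ is Theorem~\ref{thm:lb}. \qed

\section{A Lower Bound for Every Volume}

We prove two propositions.

\begin{proposition}\label{prop:slab}
For all $1\le s\le 2^{n-1}$, we have $m_d(n,s)=\Omega(\min\{\sqrt s,n^t\})$.
\end{proposition}

\begin{proposition}\label{prop:cap}
If $\kappa\le\sqrt n$, then $m_d(n,s)=\Omega(n^{d/2}/\kappa)$.
\end{proposition}

They imply Theorem~\ref{thm:lb}, because $n^{d/2}/\kappa\le n^t$ when $\kappa>\sqrt n$.
In this section $\eps>0$ is a sufficiently small constant. Implied constants
inside the proofs do not depend on $\eps$, and $n$ is large in terms of $\eps$.

\subsection{Useful Preliminaries}

For a random set $S$ and a tuple $X=(x_1,\dots,x_m)$ of points of the cube, define
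\[
L(X)=\E_S\big[\one\{X\subseteq S\}\vol(S)^{-m}\big],
\]
where the empty set contributes $0$.

\begin{lemma}\label{lem:criterion}
Let $S$ be a random degree-$d$ set with $\E|S|\le s/10$. If $L(X)\ge0.9$ for at
least a $0.9$ fraction of all $m$-tuples $X$, then $m_d(n,s)>m$.
\end{lemma}

\begin{proof}
Suppose that a correct test with $m$ samples accepts $X$ with probability $a(X)$. Since
$\E a\ge0.9$, we have $\E[aL]\ge0.9\cdot0.8$. On the other hand, $\E[aL]$ is the
probability that $S$ is nonempty and the test accepts samples from $\U|_S$. This is at most
$\Pr[|S|>s]+0.1\le0.2$.
\end{proof}

For the rest of this subsection and the next, let
\[
N=\sum_{j\le t}\binom nj=\Theta(n^t),\qquad\phi(x)=N^{-1/2}\,(x^A)_{|A|\le t}\in\R^N .
\]
Then $|\phi(x)|=1$ and $\E\phi\phi^\top=I/N$. For a tuple $X$, let $G$ be the Gram
matrix of the vectors $\phi(x_i)$, and let $F_X(y)$ be the squared length of the
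projection of $\phi(y)$ onto their span. The function $F_X$ has degree at most
$2t$, and $\E_yF_X(y)=\mathrm{rank}(G)/N$. The distance from $\phi(y)$ to the span is
$D_X(y)=\sqrt{1-F_X(y)}$.

\begin{lemma}\label{lem:es}
If $X$ consists of $j$ uniform points and $y$ is a further uniform point, all independent,
then $\Var_{X,y}F_X(y)\le9^tj/N^2$.
\end{lemma}

\begin{proof}
Multiplying every point coordinatewise by a fixed string acts on $\R^N$ by an
orthogonal map. Hence $\E_XF_X(y)$ does not depend on $y$, and the total variance is
$\E_y\Var_XF_X(y)$. By the Efron--Stein inequality \cite[Theorem~3.1]{BLM13}, this is at most
$\sum_i\E(F_X(y)-F_{X\setminus x_i}(y))^2$. Each difference equals $\ip u{\phi(y)}^2$,
where $u$ is zero or a unit vector and does not depend on $y$. By (H1),
$\E_y\ip u{\phi(y)}^4\le9^t/N^2$.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $m\le\eps^2N$. With probability $1-O(\eps)$, a uniform $m$-tuple $X$ satisfies:
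\begin{itemize}
\item[(i)] $G$ is invertible and $\tr G^{-1}\le2m$;
\item[(ii)] $\big|\ln\det G-\sum_{i=0}^{m-1}\ln(1-i/N)\big|\le\eps$;
\item[(iii)] $\Var_yF_X(y)\le1/N$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:es}, Chebyshev's inequality and a union bound, we have
$F_{X\setminus x_i}(x_i)\le1/2$ for all $i$, except with probability $O(m^2/N^2)$.
On this event the vectors are independent and
$(G^{-1})_{ii}=1/(1-F_{X\setminus x_i}(x_i))\le2$. This gives (i).

Let $X_i=(x_1,\dots,x_i)$ and $\xi_i=F_{X_i}(x_{i+1})-\E_yF_{X_i}(y)$ for $0\le i<m$.
These are martingale differences, and $\E\xi_i^2\le9^tm/N^2$ by Lemma~\ref{lem:es}. On the event above,
Gram--Schmidt gives $\det G=\prod_{i<m}(1-i/N-\xi_i)$, with every factor at least $1/2$.
By Taylor's theorem the left side of (ii) is then at most
\[
\Big|\sum_{i<m}\frac{\xi_i}{1-i/N}\Big|+2\sum_{i<m}\xi_i^2 .
\]
Martingale differences are orthogonal, so this expression has expectation $O(m/N)=O(\eps^2)$.
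Markov's inequality gives (ii). It also gives (iii), since
$\E_X\Var_yF_X(y)\le9^t\eps^2/N$.
\end{proof}

The next lemma holds for all points of the cube simultaneously. This matters
because our slab will be exponentially thin.

\begin{lemma}\label{lem:span}
Let $1\le m\le\eps^2N$. With probability $1-O(\eps)$, a uniform $m$-tuple $X$ satisfies
$D_X(y)\ge N^{-4}$ for every $y\in\bn\setminus\{\pm x_1,\dots,\pm x_m\}$.
\end{lemma}

\begin{proof}
Let $H$ consist of the first $\lfloor n/200\rfloor$ coordinates. Let $\phi_H$ be the
normalized feature map of the cube $\{-1,1\}^H$, which has $\Theta(N)$ features. By
Lemma~\ref{lem:gram}(i) for that cube, with probability $1-O(\eps)$,
\begin{equation}\label{eq:smin}
\Big|\sum_ib_i\phi_H(x_i)\Big|\ge\frac{|b|}{\sqrt{2m}}\qquad\text{for all }b\in\R^m .
\end{equation}
Fix the coordinates of $X$ in $H$ so that this holds. For $w\in\{-1,1\}^H$, let $b(w)$ be the
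vector $b$ that minimizes $|\phi_H(w)-\sum_ib_i\phi_H(x_i)|$. This list of at most
$2^{n/200}$ vectors is independent of the other coordinates of $X$.

Suppose $D_X(y)<N^{-4}$, say $|\phi(y)-\sum_ib_i'\phi(x_i)|<N^{-4}$, and let $b=b(y_H)$.
Keeping only the monomials inside $H$ shows that $b'$ has residual $O(N^{-4})$ in the
minimization that defines $b$. So does $b$, and \eqref{eq:smin} gives
$|b-b'|=O(\sqrt mN^{-4})$. Keeping only the monomials of degree one now gives
\begin{equation}\label{eq:lin}
\Big|y_j-\sum_ib_ix_{ij}\Big|=O(N^{-3})\qquad\text{for all }j\in[n].
\end{equation}
Thus the quadratic polynomial $g_b(\zeta)=\ip b\zeta^2-1$ on $\{-1,1\}^m$ has absolute value
$O(N^{-3})$ on every column $(x_{1j},\dots,x_{mj})$.

If $\|g_b\|_2\ge N^{-2}$, then by (H3) a uniform column has this property with
probability at most $143/144$. Since $2^{n/200}(143/144)^{199n/200}=o(1)$, we may
assume that no such vector in the list has the property on all columns outside $H$. Therefore
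\[
\|g_b\|_2^2=(|b|^2-1)^2+2\sum_ib_i^2(|b|^2-b_i^2)<N^{-4}.
\]
Let $b_l$ be an entry of largest absolute value. Then $|b|^2=1+O(N^{-2})$ and
$|b|^2-b_l^2=O(N^{-4})$. Hence $|b_l|=1+o(1)$ and $\sum_{i\ne l}|b_i|=o(1)$.
Now \eqref{eq:lin} forces $y=\pm x_l$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:slab}}

Since $m_d(n,s)$ is nondecreasing in $s$, we may assume $s\le N^2$. Let
$m=\lfloor\eps^2\sqrt s\rfloor$. We show that $m_d(n,s)>m$. This is clear if $m=0$, so assume $m\ge1$.

Let $g$ be uniform on the unit sphere of $\R^N$. Set
\[
\alpha=\frac{s}{20\cdot2^n},\qquad\delta=\alpha\sqrt{\frac\pi{2N}},\qquad
S=\{x:\ip g{\phi(x)}^2\le\delta^2\}.
\]
This is a degree-$d$ set, because $2t\le d$.

We recall two formulas. One coordinate of a uniform unit vector in $\R^M$, $M\ge3$, has density at most
\[
\omega_M=\frac{\Gamma(M/2)}{\sqrt\pi\,\Gamma((M-1)/2)}=\sqrt{\frac M{2\pi}}\,\big(1+O(1/M)\big).
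\]
The projection $z$ of $g$ onto a fixed $m$-dimensional subspace has density
$(1-|z|^2)^{(N-m-2)/2}\prod_{i<m}\omega_{N-i}$. By our choice of $\delta$,
\begin{equation}\label{eq:omega}
2\delta\,\omega_{N-i}=\alpha\sqrt{1-i/N}\,\big(1+O(1/N)\big)\qquad(0\le i\le m).
\end{equation}
In particular $\E|S|\le2^n\cdot2\delta\omega_N\le s/10$.

Fix $X$ satisfying the conclusions of Lemmas~\ref{lem:gram} and~\ref{lem:span}. Let $z$
be the projection of $g$ onto the span of the $\phi(x_i)$.

\paragraph{The probability that $X\subseteq S$.}
This event says that $z$ lies in a parallelepiped of volume
$(2\delta)^m(\det G)^{-1/2}$. On that parallelepiped,
$|z|^2\le m\delta^2\tr G^{-1}=2^{-\Omega(n)}$. By \eqref{eq:omega} and Lemma~\ref{lem:gram}(ii),
\begin{equation}\label{eq:Z}
\Pr[X\subseteq S]\ge(1-o(1))(\det G)^{-1/2}\prod_{i<m}2\delta\,\omega_{N-i}\ge e^{-O(\eps)}\alpha^m .
\end{equation}

\paragraph{The conditional volume.}
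Given $z$, the vector $g-z$ is uniform on a sphere of radius $\sqrt{1-|z|^2}$ in
dimension $N-m$. So for $y\notin\{\pm x_i\}$, the conditional density of $\ip g{\phi(y)}$ is at most
$\omega_{N-m}/(D_X(y)\sqrt{1-|z|^2})$. By \eqref{eq:omega},
\begin{equation}\label{eq:condvol}
\E[\vol(S)\mid X\subseteq S]\le\frac{2m}{2^n}
+\alpha\big(1+O(1/N)\big)\sqrt{1-a}\;\E_y\frac{\one\{y\notin\{\pm x_i\}\}}{D_X(y)},
\end{equation}
where $a=m/N=\E_yF_X(y)$.

We split the last expectation according to the value of $F_X(y)$. By
Lemma~\ref{lem:gram}(iii) and (H2), $\Pr_y[F_X(y)>1/2]\le\exp(-\Omega(\sqrt n))$. By
Lemma~\ref{lem:span}, these points contribute at most $N^4\exp(-\Omega(\sqrt n))=o(1/N)$.
For $0\le u\le1/2$, Taylor's theorem gives
\[
(1-u)^{-1/2}\le(1-a)^{-1/2}+\tfrac12(1-a)^{-3/2}(u-a)+C(u-a)^2 .
\]
The right side is also positive for $u>1/2$. Substitute $u=F_X(y)$ and average the right side
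over all $y$. The linear term vanishes, so the points with $F_X(y)\le1/2$ contribute at most
$(1-a)^{-1/2}+O(1/N)$. Thus \eqref{eq:condvol} becomes
\[
\E[\vol(S)\mid X\subseteq S]\le\alpha\big(1+O(1/N+m/s)\big)\le\alpha\big(1+O(\eps/m)\big).
\]

Combining this with \eqref{eq:Z} and Jensen's inequality, we get
\[
L(X)\ge\Pr[X\subseteq S]\cdot\E[\vol(S)\mid X\subseteq S]^{-m}\ge e^{-O(\eps)} .
\]
This holds for a $1-O(\eps)$ fraction of tuples, so Lemma~\ref{lem:criterion} applies. \qed

\subsection{Proof of Proposition~\ref{prop:cap}}

We change the feature map. Take $d$ disjoint blocks $x^{(1)},\dots,x^{(d)}$ of
$\lfloor n/d\rfloor$ coordinates each. Let $N=\lfloor n/d\rfloor^d$ and
$\phi(x)=N^{-1/2}x^{(1)}\otimes\dots\otimes x^{(d)}$. This is a unit vector with
$\E\phi=0$ and $\E\phi\phi^\top=I/N$.

Let $\Psi$ be the upper tail function of the standard normal distribution. Put
$\alpha=e^{-\kappa}/100$, define $\tau\ge2$ by $\Psi(\tau)=\alpha$, and let
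$\lambda=-\Psi'(\tau)/\alpha$. The usual tail estimates give $\tau\le\lambda\le\tau+1/\tau$,
$\lambda^2=O(\kappa)$ and $\alpha e^{\lambda\tau}\ge1$. Log-concavity of $\Psi$ gives
$\Psi(\tau-h)\le\alpha e^{\lambda h}$ for all real $h$. Considering $h<\tau$ and $h\ge\tau$
separately, we get that a normal variable $Z$ with mean $h$ and variance at most $1$ satisfies
\begin{equation}\label{eq:tail}
\Pr[Z\ge\tau]\le\min\{1,\alpha e^{\lambda h}\}.
\end{equation}

Let $g$ be a standard Gaussian vector in $\R^N$ and let $S=\{x:\ip g{\phi(x)}\ge\tau\}$.
Then $\E|S|=s/100$. Take $m=\lfloor\eps^2\sqrt N/\lambda^2\rfloor$.

Let $X$ be a uniform $m$-tuple with Gram matrix $G=I+E$. Independently of $X$, let
$z\in\R^m$ have independent coordinates, each a standard normal conditioned to be at
least $\tau$. Note that $\E z_i^2=1+\tau\lambda\le2\lambda^2$. When $G$ is invertible, let
$\gamma_G$ be the centered Gaussian density with covariance $G$, and let $V(X,z)$ be the
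expectation of $\vol(S)$ given that $\ip g{\phi(x_i)}=z_i$ for all $i$. Conditioning on
these values and applying Jensen's inequality gives
\begin{equation}\label{eq:capL}
L(X)\ge\E_z\Big[\frac{\gamma_G(z)}{\gamma_I(z)}\Big(\frac\alpha{V(X,z)}\Big)^m\Big].
\end{equation}

The diagonal of $E$ is zero, and its entries above the diagonal are uncorrelated, with mean $0$ and
variance $1/N$. Hence each of $\|E\|_F^2$, $(z^\top Ez)^2$ and $|Ez|^2$ has mean
$O(m^2\lambda^4/N)=O(\eps^4)$. With probability $1-O(\eps)$ over $(X,z)$, we therefore have
\[
\|E\|_F\le\tfrac12,\qquad|z^\top Ez|+|Ez|^2\le\eps,\qquad|z|^2\le m\lambda^2/\eps .
\]
Fix such a pair. Since $\det G\le1$ and $G^{-1}-I\preceq-E+2E^2$, we get
$\gamma_G(z)/\gamma_I(z)\ge e^{-\eps}$.

It remains to bound $V$. Under the conditioning, $\ip g{\phi(y)}$ is normal with
variance at most $1$ and mean $h(y)=\ip w{\phi(y)}$, where
$|w|^2=z^\top G^{-1}z\le2m\lambda^2/\eps$. Write $h(y)=\ip v{y^{(d)}}$, where $v$ depends on
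the first $d-1$ blocks of $y$. Then $W=\lambda^2|v|^2$ is a nonnegative polynomial of
degree at most $2(d-1)$, and
\[
\E W=\frac{\lambda^2|w|^2}N\le\frac{2m\lambda^4}{\eps N}
\le\min\Big\{\frac{2\eps^3}m,\ O\big(\eps\,n^{-(d-1)/2}\big)\Big\}.
\]
The last bound uses $\lambda^2=O(\sqrt n)$. The average of $e^{\lambda h(y)}$ over $y^{(d)}$
is at most $e^{W/2}$, which is at most $1+W$ when $W\le1$. So \eqref{eq:tail} gives
\[
V(X,z)\le\alpha(1+\E W)+\Pr[W>1].
\]
By (H1) and (H2), $\Pr[W>1]\le C\exp(-c\,\eps^{-1/(d-1)}\sqrt n)$. For small $\eps$ this is
at most $\eps\alpha/m$, because $\alpha\ge e^{-\sqrt n}/100$. Thus $V\le\alpha(1+O(\eps/m))$.

The quantity averaged in \eqref{eq:capL} is nonnegative, and it is at least $1-O(\eps)$
with probability $1-O(\eps)$ over $(X,z)$. By Markov's inequality, the hypothesis of
Lemma~\ref{lem:criterion} holds for small $\eps$. \qed

\section{Algorithms with Fewer Samples in Odd Degree}

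In this section $d=2t+1$. We may assume $\kappa\ge k_0$, since otherwise
Theorem~\ref{thm:even} gives both upper bounds in Theorem~\ref{thm:odd}. For a
truncated distribution $\nu=\U|_S$, let $k=\lfloor\ln(1/\vol(S))\rfloor$ and write
$S=\{P\le0\}$ with $P\in\cP_k$. The algorithm does not know $k$, but
$\max\{k_0,\kappa/2\}\le k\le n\ln2$.

\subsection{Useful Preliminaries}

Let $\A_{\rm low}$ consist of the nonempty sets of size at most $2t$, and let $\A_{\rm top}$
consist of the sets of size $d$.

\begin{lemma}\label{lem:quiet}
Let $m\ge n^t$, and suppose that $\nu$ is quiet for $\A_{\rm low}$ and $\A_{\rm top}$. Put
\[
\Delta=\frac{n^{d/2}}m+\frac{n^{d/2}(k+\log n)^{d/2}}{m^2}.
\]
There is a set $\Omega$ with $\nu(\Omega)^m\ge0.96$ such that Lemma~\ref{lem:mean} applies to
$\nu'=\nu|_\Omega$ for both families. For $\A_{\rm low}$ we have $\sqrt N+\sigma=O(n^t)$, and for
$\A_{\rm top}$ we have $(\sqrt N+\sigma)/m=O(\Delta)$.
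\end{lemma}

\begin{proof}
Intersect the two sets given by Lemma~\ref{lem:trim}. The alarm probabilities under
$\nu'$ are at most $0.01/0.96^2$. For $\A_{\rm low}$ use $B=N=O(n^{2t})$. For
$\A_{\rm top}$, the kernel $K$ is a degree-$d$ polynomial of norm $\sqrt N$ in the
coordinatewise product of $x$ and $y$. The density of $\nu$ with respect to $\U$ is at most
$e^{k+1}$, so (H2) allows $B=O(n^{d/2}(k+\log n)^{d/2})$.
\end{proof}

Next we record how nonnegativity constrains the top degree. Fix $P\in\cP_k$ and a
partition of $[n]$ into blocks $B_1,\dots,B_d$. Write $x=(x^{(1)},\dots,x^{(d)})$.
Let $T$ be the part of $P$ made of the \emph{transversal} monomials, those with one
variable from each block. We identify $T$ with its coefficient tensor in
$\R^{B_1}\otimes\dots\otimes\R^{B_d}$, so $\|T\|_F=\|T\|_2=O(1)$. Let $Q$ be the part
of $P$ made of the monomials with even degree in every block. Then $\E Q=1$,
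$\|Q\|_2=O(1)$, and each monomial of $Q$ meets at most $t$ blocks.

Let $\zeta\cdot x$ be obtained by multiplying block $i$ by $\zeta_i$, where
$\zeta\in\{-1,1\}^d$ is uniform. Then $T(x)=\E_\zeta[\zeta_1\cdots\zeta_d\,P(\zeta\cdot x)]$ and
$Q(x)=\E_\zeta P(\zeta\cdot x)$. Hence, everywhere on the cube,
\begin{equation}\label{eq:dom}
|T|\le Q+R,\qquad\text{where }R(x)=2\E_\zeta P_-(\zeta\cdot x).
\end{equation}
Call a nonnegative measure on the cube \emph{mild} if its density with respect to $\U$ has
$2$-norm at most $e^{k/4}$. By \eqref{eq:norms}, the integral of $R$ against a mild
measure is $O(1)$.

To \emph{round} a vector $u$ with entries in $[-1,1]$ means to draw independent signs with
means $u_a$. The resulting density has squared $2$-norm $\prod_a(1+u_a^2)\le e^{|u|^2}$.
So we obtain a mild measure if some blocks are uniform and the others are obtained by
rounding a random vector with $|u|^2\le k/2$, which may depend on the uniform blocks.

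\subsection{A Small Net for the Top-Degree Parts}

\begin{proposition}\label{prop:net}
Let $k_0\le k\le n$ and $1\le\rho\le k$. There is a set $\cN\subseteq\cP_k$ with
\[
\log|\cN|=O\big((\rho^2n^t+\rho^{2d})\log^2n\big)
\]
such that every $P\in\cP_k$ has some $\widetilde P\in\cN$ with
$\|P^{=d}-\widetilde P^{=d}\|_2=O(\rho^{-1/2})$.
\end{proposition}

We prove two lemmas first. For a tensor $Y$ and $I\subseteq[d]$, let $Y_I$ be the matrix
whose rows are indexed by the blocks in $I$ and whose columns are indexed by the other blocks.
Let $\|\cdot\|_{S_p}$ be the $\ell_p$ norm of the singular values. Put
$\mathcal I_i=\{I\subseteq[d]:i\in I,\ |I|\le t\}$.

\begin{lemma}\label{lem:dual}
For every $i\in[d]$ and every tensor $Y$,
\[
|\ip TY|\le C\max\Big\{k^{-1/2}\|Y\|_F,\ \max_{I\in\mathcal I_i}\|Y_I\|_{S_4}\Big\}.
\]
\end{lemma}

\begin{proof}
Take $i=d$. Scale $Y$ so that the maximum is a small constant $\eps$; we must show
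$|\ip TY|=O(1)$. Let $y$ consist of the first $d-1$ blocks, drawn uniformly, and let
$u=Y(y,\cdot)\in\R^{B_d}$. Call $y$ \emph{good} if $|u|^2\le k/2$ and all $|u_a|\le1$.
We have $\E|u|^2\le\eps^2k$ and $\sum_a\E u_a^4\le9^d\|Y_{\{d\}}\|_{S_4}^4$. So $y$ is
good with probability $1-O(\eps^2)$. Let $\tilde u=u$ for good $y$ and $\tilde u=0$
otherwise. Draw the last block by rounding $\tilde u$. The joint law $\pi$ of all $d$ blocks is mild.

The polynomial $p(y)=T(y,u)$ has degree at most $2d$ and mean $\ip TY$. By
Cauchy--Schwarz and (H1),
\[
\E_\pi|T|\ge\E\big[|p|\,\one\{y\text{ good}\}\big]\ge\|p\|_1-O(\eps)\|p\|_2
\ge\tfrac12\|p\|_1\ge\tfrac12|\ip TY| .
\]
By \eqref{eq:dom}, it now suffices to show $\E_\pi Q=O(1)$.

The monomials of $Q$ that avoid $B_d$ contribute $1$. Group the other monomials by
their degree $j$ in $B_d$, which is even, and by the set $J$ of other blocks that they meet,
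which has $|J|\le t-1$. There are $O(1)$ groups. Each has the form
$\ip{q(y_J)}{(x^{(d)})^{\otimes j}}$, where the tensor $q(y_J)$ is supported on
increasing index tuples and $\E|q(y_J)|^2=O(1)$. Let $y'$ agree with $y$ on the blocks in $J$
and be an independent copy elsewhere, and define $u',\tilde u'$ from $y'$. By Cauchy--Schwarz,
the contribution of the group is
\[
\E\ip{q(y_J)}{\E[\tilde u^{\otimes j}\mid y_J]}
\le C\big(\E\ip{\tilde u}{\tilde u'}^j\big)^{1/2}\le C\big(\E\ip u{u'}^j\big)^{1/2}.
\]
By (H1), it remains to show that the polynomial $\ip u{u'}$ has $2$-norm $O(1)$.

Expand $\ip u{u'}$. A term chooses two indices in every block other than $B_d$, one for $u$ and
one for $u'$. Collect the terms for which the two indices agree in exactly the blocks $J_0$
among those in $J$, and let $I=J_0\cup\{d\}\in\mathcal I_d$. After summing over the indices in the blocks of $I$, each
choice of the remaining indices has as its coefficient a different entry of $Y_I^\top Y_I$. At most $2^d$
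such choices give the same monomial. So this part has $2$-norm at most
$2^{d/2}\|Y_I^\top Y_I\|_F=2^{d/2}\|Y_I\|_{S_4}^2=O(1)$. Summing over $J_0$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:dim}
For each $i$ and each $I\in\mathcal I_i$, let $V_{i,I}\subseteq\bigotimes_{j\in I}\R^{B_j}$ be a
subspace of dimension at most $\ell$. Let
$\cV_i=\sum_{I\in\mathcal I_i}V_{i,I}\otimes\bigotimes_{j\notin I}\R^{B_j}$. Then there is a
space $\cW$ of tensors, of dimension $O(\ell^d)$, such that
$\dist(Y,\cW)\le C\max_i\dist(Y,\cV_i)$ for every tensor $Y$.
\end{lemma}

\begin{proof}
Let $\cW$ be spanned by the eigenvectors of the quadratic form $\sum_i\dist(Y,\cV_i)^2$
with eigenvalue at most $1/(4d)$. The distance bound is then immediate, and we must bound $\dim\cW$.

Let $x^{(-i)}$ denote all blocks but the $i$th. Contracting the elements of the spaces
$V_{i,I}$ with the blocks of $x$ in $I\setminus\{i\}$ gives vectors in $\R^{B_i}$. They span a space
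$V_i(x^{(-i)})$ of dimension at most $2^d\ell$. Let $\Pi_i$ be the orthogonal projection in
$L^2(\U)$ onto the functions that, for each fixed $x^{(-i)}$, have the form $\ip v{x^{(i)}}$ with
$v\in V_i(x^{(-i)})$. Its range contains $\cV_i$. So for $Y\in\cW$,
\[
\|\Pi_1\cdots\Pi_dY-Y\|_2\le\sum_i\|\Pi_iY-Y\|_2\le\sum_i\dist(Y,\cV_i)\le\tfrac12\|Y\|_2 .
\]
It follows that the squared Hilbert--Schmidt norm of $\Pi_1\cdots\Pi_d$ is at least $\dim(\cW)/4$.

On the other hand, $(\Pi_1\cdots\Pi_df)(x)=\E_y[f(y)\prod_iK_i]$, where $K_i$ is the inner
product of $x^{(i)}$ with the projection of $y^{(i)}$ onto
\[
V_i\big(y^{(1)},\dots,y^{(i-1)},x^{(i+1)},\dots,x^{(d)}\big).
\]
Given all other blocks, $K_i$ is a bilinear form in $(x^{(i)},y^{(i)})$ with squared
$2$-norm at most $2^d\ell$. By H\"older's inequality and (H1), the squared Hilbert--Schmidt norm is
\[
\E_{x,y}\prod_iK_i^2\le\prod_i(\E K_i^{2d})^{1/d}=O(\ell^d).\qedhere
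\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Fix a partition. By Lemma~\ref{lem:dual} and duality of norms, for each $i$ we can write
\[
T=T^0+\sum_{I\in\mathcal I_i}T^I,\qquad\|T^0\|_F=O(k^{-1/2}),\qquad\|(T^I)_I\|_{S_{4/3}}=O(1).
\]
Let $\ell=\lceil\rho^2\rceil$. The $j$th singular value of $(T^I)_I$ is $O(j^{-3/4})$, so keeping
only the first $\ell$ of them causes Frobenius error $O(\ell^{-1/4})=O(\rho^{-1/2})$. Move each
retained left singular vector to a point of a fixed $(1/n)$-net of the unit sphere. This
causes further error $O(1/n)$. Let $V_{i,I}$ be the span of these net points. Then
$\dist(T,\cV_i)=O(\rho^{-1/2})$ for all $i$.

The left singular vectors have at most $n^t$ coordinates. So, as $P$ varies, there are at most
$\exp(O(\ell n^t\log n))$ possible systems $(V_{i,I})$. For each system, take a
$\rho^{-1/2}$-net of a ball of radius $O(1)$ in the space $\cW$ of Lemma~\ref{lem:dim}. This gives a
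list of $\exp(O((\ell n^t+\ell^d)\log n))$ tensors, one of which is within $O(\rho^{-1/2})$ of $T$.

Under a uniformly random partition, a given set of size $d$ is transversal with probability
$d!/d^d$. By the Chernoff bound, there are $O(\log n)$ partitions such that every set of size $d$
is transversal in a constant fraction of them. Label each $P\in\cP_k$ by its approximating tensors
for these partitions, and let $\cN$ contain one polynomial for each label that occurs. If $P$ and
$\widetilde P$ have the same label, then averaging over the partitions gives
$\|P^{=d}-\widetilde P^{=d}\|_2^2=O(1/\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:odd}(a)}

Let $r=\min\{\kappa,n^{1/11}\}$ and $m=\lceil\Lambda n^{d/2}/r\rceil$, where $\Lambda$ is a large
constant. For each integer $k_0\le j\le n$, let $\cN_j\subseteq\cP_j$ be the net of
Proposition~\ref{prop:net} with $\rho=\min\{j,r^2\}$. Define $\beta$ by $\beta^d=0.9$. The algorithm has two steps.
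\begin{enumerate}
\item Run the moment tests for $\A_{\rm low}$ and $\A_{\rm top}$ with $\eta=0.01$. Reject if either rejects.
\item Draw $m$ new samples. Reject if, for some $\widetilde P\in\bigcup_j\cN_j$, the sample average of
$(\widetilde P(\beta x))_+$ is at most $1/2$. Otherwise accept.
\end{enumerate}

\paragraph{Case 1: the samples come from $\U$.}
Each function $h$ used in Step 2 is nonnegative, with $\E h\ge1$ and $\E h^2=O(1)$. For
nonnegative $h$ we have $\Pr[\bar h\le\E h-u]\le\exp(-mu^2/(2\E h^2))$ \cite{Mau03}. So each
function causes rejection with probability $e^{-\Omega(m)}$. The logarithm of the number of functions is
\[
O\big((r^4n^t+r^{4d})\log^2n\big)=o(n^{d/2-1/11})=o(m).
\]
Hence the algorithm accepts with probability at least $0.98-o(1)$.

\paragraph{Case 2: the samples come from $\nu=\U|_S$.}
We may assume that $\nu$ is quiet for both families, since otherwise Step 1 rejects with probability $0.99$.
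Let $\Omega$ and $\Delta$ be as in Lemma~\ref{lem:quiet}, and let $\rho=\min\{k,r^2\}$. Since
$r\le2k$ and $k+\log n\le n$,
\[
\Delta\le\frac r\Lambda+\frac{r^2}{\Lambda^2}\cdot\frac{k+\log n}n=O(\rho/\Lambda).
\]
Let $\widetilde P\in\cN_k$ approximate $P$. We can write
\[
\widetilde P(\beta x)=0.9\,P(x)+0.1+g_{\rm low}(x)+g_{\rm top}(x),
\]
where $g_{\rm low}$ uses monomials from $\A_{\rm low}$ and has norm $O(1)$, and
$g_{\rm top}=0.9(\widetilde P^{=d}-P^{=d})$ has norm $O(\rho^{-1/2})$. With probability at least $0.96$,
all samples of Step 2 lie in $\Omega$. Given this, Lemmas~\ref{lem:mean} and~\ref{lem:quiet} show that
$\bar g_{\rm low}$ and $\bar g_{\rm top}$ have second moments $O(1/\Lambda)$. Also $P\le0$ on every sample.
So for large $\Lambda$, with probability at least $0.95$, the sample average of $\widetilde P(\beta x)$ is at most $0.2$.

It remains to bound the negative part. By convexity,
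$(\widetilde P(\beta x))_-\le(\widetilde P_-)(\beta x)$. Let $q=2(1+\beta)/(1-\beta)$. By (H4),
H\"older's inequality and (H1),
\[
\E_\nu(\widetilde P(\beta x))_-\le\Big\|\frac{\one_S}{\vol(S)}\Big\|_{1+\beta}\|\widetilde P_-\|_{1+\beta}
\le e^{\frac{(k+1)\beta}{1+\beta}}\,\|\widetilde P\|_q\,e^{-k(\frac1{1+\beta}-\frac1q)}=O(e^{-k/q}).
\]
This is at most $0.001$ because $k\ge k_0$. By Markov's inequality, the sample average of the negative
part is at most $0.1$ with probability $0.99$. So with probability at least $0.94$, the average of
$(\widetilde P(\beta x))_+$ is at most $0.3$, and Step 2 rejects. The matching lower bound is
Proposition~\ref{prop:cap}. \qed

\subsection{Proof of Theorem~\ref{thm:odd}(b)}

Let $d=3$ and fix a partition. Now $Q=1+\sum_{i=1}^3\ip{x^{(i)}}{M_ix^{(i)}}$, where each $M_i$ is
symmetric with zero diagonal. This lets us replace the search over a net by $n$ further moment tests.

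\begin{lemma}\label{lem:krivine}
If $0\preceq\Sigma\preceq\lambda I$ and $\tr\Sigma\le\lambda k$, then $\ip{M_i}\Sigma\le C\lambda$.
\end{lemma}

\begin{proof}
Scale so that $\lambda=1$. Let $E$ have zero diagonal and off-diagonal entries
$-\sin(\pi\Sigma_{ab}/20)$. Entrywise powers of $\Sigma$ have operator norm at most $1$, so $E$ has operator norm
at most $2\sinh(\pi/20)<1/2$. Also $\|E\|_F^2\le k/2$. Let block $i$ be the vector of signs of a centered Gaussian with
covariance $I+E$, and let the other blocks be uniform. The density of that Gaussian with respect to the standard one has
squared $2$-norm $\det(I-E^2)^{-1/2}\le e^{\|E\|_F^2}$. Taking signs cannot increase this norm, so our
distribution is mild. For $a\ne b$ in $B_i$ it has $\E x_ax_b=\frac2\pi\arcsin E_{ab}=-\Sigma_{ab}/10$. By \eqref{eq:dom},
$0\le\E[Q+R]\le1-\ip{M_i}\Sigma/10+O(1)$.
\end{proof}

\begin{lemma}\label{lem:cubic}
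Let $Y$ be a tensor with $\|Y\|_F^2\le k$. Suppose that each matrix $A_i=Y_{\{i\}}Y_{\{i\}}^\top$
has diagonal entries at most $1$. Then $|\ip TY|=O(\log^6n)$.
\end{lemma}

\begin{proof}
Split the spectrum of each $A_i$ into $O(\log n)$ \emph{levels}. Level $1$ is $[0,1]$, and level
$\lambda=2,4,8,\dots$ is $(\lambda/2,\lambda]$. Then $Y$ is a sum of $O(\log^3n)$ tensors
$Y'=(\Pi_1\otimes\Pi_2\otimes\Pi_3)Y$, where $\Pi_i$ is the spectral projection of $A_i$ for a level
$\lambda_i$. We show that $\ip T{Y'}\le O(\log^3n)$ for each of them. Applying this to $Y$ and $-Y$ proves the lemma.

By symmetry assume $\lambda_1\ge\lambda_2\ge\lambda_3$, and put $\lambda=\lambda_2$. Let
$\eps=1/(C\log n)$, and let $\xi_1,\xi_2$ be independent uniform sign vectors on $B_1,B_2$. Define
$u_3=\eps Y'(\xi_1,\xi_2,\cdot)$ and, for $i=1,2$,
\[
u_i=\begin{cases}\eps\sqrt\lambda\,\Pi_i\xi_i&\text{if }\lambda>1,\\ \xi_i&\text{if }\lambda=1.\end{cases}
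\]
Call $u_i$ \emph{scaled} if its definition contains $\eps$. The mean of $T(u_1,u_2,u_3)$ is
$\eps^3\lambda\ip T{Y'}$ if $\lambda>1$, and $\eps\ip T{Y'}$ if $\lambda=1$.

Each scaled $u_i$ has mean zero and covariance $\Sigma_i$ with $\Sigma_i\preceq2\eps^2A_i$ and
$\Sigma_i\preceq\lambda I$. For $i=1,2$ this holds because $\lambda\Pi_i\preceq2A_i$ when
$\lambda_i\ge\lambda>1$. For $i=3$ it holds because $\Sigma_3\preceq\eps^2\Pi_3A_3\Pi_3$.
Since $\tr A_i\le k$, Lemma~\ref{lem:krivine} gives $\E Q(u_1,u_2,u_3)\le C\lambda$. (An unscaled block contributes zero.)

The coordinates of the $u_i$ have degree at most $2$ in $(\xi_1,\xi_2)$. By (H2), with probability
at least $1-n^{-4}$, every coordinate of every scaled $u_i$ satisfies $u_{i,a}^2\le(A_i)_{aa}/6$. On this
event the scaled vectors have entries in $[-1,1]$ and total squared length at most $k/2$. Rounding them on this
event therefore gives a mild measure. Integrate \eqref{eq:dom} against it, using that $T$ and $Q$ are multilinear.
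The exceptional event changes the means of $T(u_1,u_2,u_3)$ and $Q(u_1,u_2,u_3)$ by $O(1)$, since both are
always $O(n^4)$ in absolute value. We obtain
\[
\E T(u_1,u_2,u_3)\le\E Q(u_1,u_2,u_3)+O(1)\le O(\lambda).
\]
Hence $\ip T{Y'}\le O(\eps^{-3})$.
\end{proof}

We can now give the algorithm. Let $\Lambda=C\log^{12}n$ with $C$ large, and let
$m=\lceil\Lambda(n+n^{3/2}/\kappa)\rceil$. For $a\in[n]$, let $\A_a$ consist of the sets of size three that
contain $a$. Run the moment tests for $\A_{\rm low},\A_{\rm top},\A_1,\dots,\A_n$ with $\eta=n^{-2}$,
all on the same $O(m\log n)$ samples. Reject if any of them rejects. This takes polynomial time and accepts
$\U$ with probability $1-o(1)$. It remains to show that $\nu=\U|_S$ cannot be quiet for all of these families.

Suppose it is. Take $\nu'$ from Lemma~\ref{lem:quiet} and write $\mu_A=\E_{\nu'}x^A$. Here
\[
\Delta\le\frac\kappa\Lambda+\frac{k+\log n}{\Lambda^2}=O(k/\Lambda).
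\]
The alarm probability of $\nu'$ for $\A_a$ is at most $0.01/0.96^2$. Since $x_a^2=1$, the second-moment
matrix of $\A_a$ is a submatrix of that of $\A_{\rm low}$, so its Frobenius norm $\sigma$ is $O(n)$.
Lemma~\ref{lem:mean} now gives
\[
\sum_{1\le|A|\le2}\mu_A^2=O(1/\Lambda),\qquad\sum_{|A|=3}\mu_A^2=O(k/\Lambda),\qquad
\max_a\sum_{A\in\A_a}\mu_A^2=O(1/\Lambda).
\]
For any partition, let $Y$ be the tensor of the $\mu_A$ with $A$ transversal. Lemma~\ref{lem:cubic}
applies to $c\sqrt\Lambda\,Y$. Averaging over a uniformly random partition gives
\[
\big|\E_{\nu'}P^{=3}\big|=\tfrac{27}6\,\big|\E\ip TY\big|=O(\Lambda^{-1/2}\log^6n).
\]
The terms of $P$ of degree one and two contribute $O(\Lambda^{-1/2})$. So $\E_{\nu'}P\ge1/2$ for large $C$,
although $P\le0$ on the support of $\nu'$. This contradiction proves the upper bound. Together with
Observation~\ref{obs:birthday}, Theorem~\ref{thm:even} and Theorem~\ref{thm:lb}, it gives the stated value of
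$m_3(n,s)$. \qed

\end{document}
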